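# Is the Level All That Is Lost? Contrast-Completeness of Spatial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spatial experiment with a linear exposure mapping, the level of the spillover kernel is aliased with the intercept. Watson et al. (2026) call a design *contrast-complete* when nothing else is lost, and take this property as an assumption. We ask when it holds. We consider one allocation in the plane, participants distributed throughout their clusters, Euclidean or elliptical distance, and kernels with no assumed smoothness or decay. With $M$ treated point sources, every undetectable kernel is a polynomial in squared distance, of degree at most $\max(M-2,0)$, on each unbroken band of source–participant distances. A single band is sufficient for contrast-completeness, and with free cluster intercepts it is also necessary. Without drift, contiguous polygonal trials are contrast-complete at every two-arm allocation, whether the sources are points in the treated clusters or fill them. Trials with equal circular treatment areas never are. For kernels such as the exponential, Gaussian and Matérn, point or polygonal sources also identify an unknown elliptical anisotropy, and point sources identify an unknown drift. With point sources, known distance and independent sampling from a known density, identified averages of the kernel have unbiased root-$N$ estimators, provided their weights are square-integrable and supported away from the ends of the bands.

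## 1. Introduction

### 1.1 Background

A participant in a trial of a spatial intervention is exposed to every treated source at once. The trial reveals the sum of these contributions, whereas transporting its result to a new geometry requires the contribution of one source as a function of distance. This function is the spillover kernel.

Watson et al. (2026) show that a constant added to the kernel is absorbed by the baseline parameters. They measure the consequence for each estimand by one number, the level leverage, and describe the assumptions, called anchors, that supply the missing constant. One number suffices only if the constant is all that is missing. Their Proposition 2 obtains this by assuming contrast-completeness, without a criterion for when it holds.

For a small parametric class, the assumption is a rank condition. For an unrestricted kernel, there are reasons to doubt it. The exposure is an additive model in $M$ distances that are all functions of two coordinates, an extreme case of concurvity (Buja et al., 1989). The study region is bounded, so the convolution cannot be undone by dividing Fourier transforms. On a line the assumption is false: with sources at 0 and 1, each kernel $\cos\{(2n+1)\pi d\}$ produces zero exposure everywhere. This article shows that the plane behaves differently.

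### 1.2 Identification of spatial kernels

Recent causal work draws on variation across allocations. Wang et al. (2025) identify a marginal distance–response curve under Bernoulli assignment. Park (2026) estimates the parameters of an exposure map from design-based moment conditions. Faridani and Leung (2026) give minimax rates under decaying interference as the region grows. These approaches need less of the additive model than we do. We keep that model and ask what a single realised allocation reveals in a fixed region.

The closest mathematical work is in two areas. In web geometry, an identity $\sum_j f_j(Q_j)=0$ is called an abelian relation. Bol's theorem bounds the dimension of the local relations among $M$ functions, modulo constants, by $\binom{M-1}{2}$ (Pereira and Pirio, 2015). For rational $Q_j$, Pirio (2005) uses the elimination method of Abel (1823) to show that the $f_j$ are analytic and solve linear differential equations. The first steps of our main proof follow that method. The special role of three collinear centres appears in Elekes and Szabó (2012). For linear $Q_j$, it is classical that the solutions are polynomials (see Buhmann and Pinkus, 1999).

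The local Pompeiu problem asks whether a function is determined by its integrals over the congruent copies of a set inside a domain (Berenstein and Gay, 1989). For polyhedra, Volchkov (2003) reduces the integrals to a differential relation at the vertices, and shows that its radial solutions are annihilated by a polynomial in the Laplacian. We use the same reduction, and the isotropic cases of our Theorems 1 and 4 are close to that work. The Bessel functions in Proposition 5 are the classical Pompeiu counterexample (see Zalcman, 1980).

To our knowledge, the new contributions are the rigidity theorem for ellipses of different shapes, which share no rotation group, the description of the design null set with its sharp degree and dimension counts, and the identification of the distance itself.

### 1.3 Outline

Section 2 defines the model and the distance bands. Section 3 gives the identification results, Section 4 treats estimation, and Section 5 draws out the implications for design. All proofs are in the Supplementary Material.

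## 2. Setup

### 2.1 Model

The clusters $C_1,\dots,C_K$ are disjoint, non-empty, bounded, connected open subsets of $\mathbb R^2$. We fix one allocation $\mathbf z\in\{0,1\}^K$ and write $\mu$ for the known measure of treated sources. A kernel is any locally bounded Borel function $\phi$ on $[0,\infty)$. The linear predictor is

$$
\eta(s)=\beta_k+S[\phi](s)\quad(s\in C_k),\qquad S[\phi](s)=\int\phi\{d(s,t)\}\,\mu(dt).
$$

The baseline $\beta$ ranges over a linear space $\mathcal B\subseteq\mathbb R^K$ containing $\mathbf 1$. Taking $\beta_k=\alpha+\tau z_k$ gives the model of Watson et al. (2026) with no excluded sources ($q=0$ in their notation). Taking $\mathcal B=\mathbb R^K$ gives free cluster intercepts.

Distance is defined by

$$
d(s,t)^2=(s-t-\zeta)^\top\Gamma(s-t-\zeta).
$$

Here the anisotropy $\Gamma$ is positive definite with determinant one, and $\zeta\in\mathbb R^2$ is a drift, due for example to a prevailing wind. Euclidean distance has $\Gamma=I$ and $\zeta=0$. Both parameters are known except in §3.4.

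We consider two main kinds of source.

- *Point sources.* Here $\mu$ puts unit mass at each of $M\ge1$ distinct points $t_1,\dots,t_M$, such as release sites.
- *Area sources.* The clusters are polygons, both arms are non-empty, and $\mu$ has constant density $\varrho_kz_k$ on $C_k$, with $\varrho_k>0$.

A trial is *contiguous* if its clusters are polygons and the interior $\mathcal D$ of the union of their closures is connected.

### 2.2 The null set and the distance bands

A quantity is *identified* if it is determined by the values of $\eta$ almost everywhere on the clusters. This is the relevant notion when participant locations have a positive density and the link function is known.

Let $h$ be the distribution of distances between participants and *treated* sources, and let $D$ be the upper end of its support. Other distances do not enter the data, so we regard kernels as equal when they agree $h$-almost everywhere. The design null set is

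$$
\mathcal N=\{\psi:\ \beta+S[\psi]=0\text{ almost everywhere on the clusters, for some }\beta\in\mathcal B\}.
$$

The design is *contrast-complete* if $\mathcal N$ contains only constants. For a finite-dimensional kernel class and independently sampled locations, this implies the finite-sample rank condition almost surely for all large samples, because the empirical Gram matrix converges.

For point sources, let $I_{jk}$ be the interior of the interval $\{d(s,t_j):s\in C_k\}$, and put $H=\bigcup_{j,k}I_{jk}$. The *distance bands* $H_1,\dots,H_L$ are the connected components of $H$. We write $l(j,k)$ for the index of the band containing $I_{jk}$.

## 3. Identifiability

### 3.1 Rigidity

The underlying fact is that functions with different elliptical contours can cancel in very few ways, even on an arbitrarily small patch. We write $P(\partial)$ for the constant-coefficient differential operator associated with a polynomial $P$.

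**Theorem 1 (Rigidity).** *Let $Q_j(s)=(s-c_j)^\top\Gamma_j(s-c_j)$ for finitely many distinct pairs $(c_j,\Gamma_j)$, with each $\Gamma_j$ positive definite of determinant one. Let $U\subset\mathbb R^2$ be a non-empty connected open set containing no $c_j$. Let $f_j$ be a distribution on the interval $Q_j(U)$, and let $P_j$ be a non-zero real homogeneous polynomial. Suppose that*

$$
\sum_jP_j(\partial)(f_j\circ Q_j)\ \text{ is a polynomial on }U. \tag{1}
$$

*Then $f_j(x)=p_j(x)+\tilde p_j(x)\log x$ for polynomials $p_j$ and $\tilde p_j$. If $P_j$ is constant, then $f_j$ is a polynomial.*

Point sources need only the case $P_j=1$. The derivatives allow the corners of a treated polygon to play the part of sources.

### 3.2 Point sources

**Theorem 2 (The null set).** *Consider $M$ treated point sources and any layout of clusters.*

*(i) On each band, every $\psi\in\mathcal N$ is a polynomial in $d^2$ of degree at most $\max(M-2,0)$. Hence $\dim\mathcal N\le L\max(M-1,1)$.*

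*(ii) If $L=1$, the design is contrast-complete for every $\mathcal B$. If $\mathcal B=\mathbb R^K$, it is contrast-complete only if $L=1$.*

*(iii) Let $\mathcal B=\mathbb R^K$. Then $\mathcal N$ consists exactly of the functions constant on each band if and only if $c=0$ is the only vector in $\mathbb R^L$ satisfying*

$$
\sum_jc_{l(j,k)}=0,\qquad\sum_jc_{l(j,k)}\,t_j=0\qquad(k=1,\dots,K). \tag{2}
$$

**Corollary 1 (Contiguous trials).** *In a contiguous trial with $\zeta=0$ and point sources in the closure of $\mathcal D$, every allocation that activates a source has $H=(0,D)$ and is contrast-complete.*

Three points follow. First, identification over all kernels reduces to finite linear algebra: one substitutes a polynomial for each band and equates coefficients on each cluster. The level leverage is replaced by a finite vector, namely the changes in the estimand along a basis of $\mathcal N$.

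Second, a contiguous trial has no unlucky allocation. Sources may lie on a lattice or on a line, and the kernel may oscillate or jump.

Third, spacing loses more than the level. Suppose each cluster has $m_0$ sources, all within-cluster distances are at most $r$, and all between-cluster distances exceed $r$. The indicator of $[0,r]$ then has exposure $m_0z_k$ on $C_k$. The direct effect is unidentified although its level leverage is zero, and no anchor placed beyond $r$ recovers it.

The next result counts the polynomial aliases exactly. It allows each source its own kernel.

**Proposition 3 (Source-specific kernels).** *Fix a cluster $C_k$. Let $\mathcal R$ be the space of tuples $(\psi_1,\dots,\psi_M)$, with $\psi_j$ defined almost everywhere on $I_{jk}$, for which $\sum_j\psi_j\{d(s,t_j)\}$ is constant on $C_k$. Then*

$$
\left\lfloor \frac{M^2}{4}\right\rfloor+1\ \le\ \dim\mathcal R\ \le\ \binom M2+1.
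$$

*The lower bound is attained for almost every source configuration. The upper bound is attained exactly when the sources are collinear. In that case, for $M\ge3$, some tuple has degree $M-2$ in $d^2$.*

The upper bound agrees with Bol's. The proposition shows that one allocation separates $M$ overlapping nonparametric kernels up to finitely many coefficients. If each kernel is known to vanish on a subinterval of its range, all of them are identified.

It also shows that the degree in Theorem 2(i) is sharp. Take collinear sources and a cluster whose $M$ ranges are disjoint from one another and from all other ranges. Every tuple with zero sum then defines a single kernel in $\mathcal N$.

### 3.3 Area sources

When treatment covers an area, the answer depends on its outline.

**Theorem 4 (Polygons).** *Every contiguous trial with area sources and $\zeta=0$ is contrast-complete on $(0,D)$, for every two-arm allocation and every $\mathcal B$.*

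This covers square grids, hexagonal grids and Voronoi partitions of a convex polygon. Circular areas behave quite differently. Below, $J_0$ and $J_1$ are Bessel functions.

**Proposition 5 (Equal discs).** *Let distance be Euclidean, and let $\mu$ be the sum of the Lebesgue measures on $M$ discs of radius $\rho$ with distinct centres. Then $S[J_0(\kappa\,\cdot)]=0$ whenever $\kappa>0$ and $J_1(\kappa\rho)=0$, so $\mathcal N$ is infinite-dimensional. If the centres, regarded as point sources, give one band $H$, then $\psi\in\mathcal N$ exactly when*

$$
\Psi(r)=\int_{|y|<\rho}\psi\{|(r,0)-y|\}\,dy
$$

*is constant on $H$.*

This affects anchoring. Let $A$ be an anchor, that is, a linear functional with $A(1)=1$, and let $\kappa$ be as above. Adding $J_0(\kappa\,\cdot)-A\{J_0(\kappa\,\cdot)\}$ to the kernel leaves the anchor unchanged and is absorbed by the intercept. Yet it changes the effect of treating $K$ such discs by $-K\pi\rho^2A\{J_0(\kappa\,\cdot)\}$. Even an exactly valid anchor therefore fails to identify the roll-out effect unless it annihilates all these Bessel functions.

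### 3.4 Unknown distance

Transporting a kernel presupposes that the right distance has been chosen. Within the elliptical family, the data can make that choice.

**Condition 1 (Non-degeneracy).** For each vertex $t$ of the convex hull of the treated sources, there is a cluster on whose range of distances from $t$ the kernel is not almost everywhere of the form $p(d^2)+\tilde p(d^2)\log d$, with $p$ and $\tilde p$ polynomials.

Non-zero exponential, Gaussian and Matérn kernels satisfy the condition in every design, because they are analytic on $(0,\infty)$ and tend to zero. Wendland kernels contain odd powers of $d$, and satisfy it when each such vertex has participants strictly within range.

**Theorem 6 (The distance is identified).** *Consider point or area sources, and let $(\Gamma,\zeta,\phi)$ satisfy Condition 1. Suppose its exposure differs from that of another triple $(\Gamma',\zeta',\phi')$ by a polynomial on each cluster. Then $\Gamma'=\Gamma$. For point sources, also $\zeta'=\zeta$.*

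The competing kernel is unrestricted, and each cluster may have its own polynomial trend of any degree. Now return to the baselines of §2.1, and suppose that point sources give one band under the true distance. Under Condition 1, Theorems 2 and 6 show that anisotropy, drift and shape are jointly identified. The level is still the only loss.

## 4. Estimation and Bias

The proof of Theorem 1 uses analytic continuation, which might suggest that the identification is unstable. For point sources it is Lipschitz stable inside the bands.

**Theorem 7 (Stability and unbiased estimation).** *Consider point sources with known distance, and a compact set $J\subset H$. There is a constant $C$, depending only on the design, $\mathcal B$ and $J$, with the following properties.*

*(i) For every kernel $\psi$ and every $\beta\in\mathcal B$,*

$$
\min_{p\in\mathcal N}\|\psi-p\|_{L^2(J)}\le C\,\|\beta+S[\psi]\|_{L^2(\cup_kC_k)}.
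$$

*(ii) Let $g\in L^2(J)$. The estimand $\theta=\int_Jg\phi$ is identified if and only if $\int_Jgp=0$ for all $p\in\mathcal N$.*

*(iii) Suppose $\theta$ is identified. Let $(s_i,y_i)$, $i\le N$, be independent and identically distributed, where $s_i$ has known density $\nu\ge\nu_0>0$ on the clusters, $\mathbb E(y_i\mid s_i)=\eta(s_i)$ and $\mathbb E(y_i^2\mid s_i)\le\sigma^2$. There is a weight function $\omega$, free of $(\beta,\phi)$, such that*

$$
\hat\theta=\frac1N\sum_{i=1}^N\frac{\omega(s_i)y_i}{\nu(s_i)}
\quad\text{has}\quad
\mathbb E\hat\theta=\theta,\qquad
\operatorname{Var}\hat\theta\le\frac{C^2\sigma^2\|g\|_{L^2(J)}^2}{\nu_0N}.
$$

Watson et al. (2026) divide the bias of an anchored estimator into level, shape and leakage terms. With one band, the last two can be removed exactly for the estimands above. Let the anchor $A$ have a density $g_A\in L^2(J)$, put $\ell=\int g$, and apply part (iii) to $g-\ell g_A$. The resulting estimator of $\int g\phi$ has bias $-\ell A(\phi)$ for every kernel. Neither a working class nor an anchor-compatibility condition is needed.

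Dose–response contrasts follow by smoothing. Suppose there is one band and $\phi$ is Hölder of order $\gamma$ near $d,d'\in H$. Take $g$ to be the difference of two smoothing kernels of sufficient order and bandwidth $b$, centred at $d$ and $d'$. The bias is $O(b^\gamma)$ and the variance is $O\{(Nb)^{-1}\}$. Thus $\phi(d)-\phi(d')$ is estimable at the ordinary one-dimensional rate $N^{-\gamma/(2\gamma+1)}$.

## 5. Design for the Kernel Shape

Table 1 summarises what each layout loses.

| Layout | Sources | Undetectable kernels |
|---|---|---|
| Contiguous polygons | Points in the region | Constants |
| Contiguous polygons | Treated clusters | Constants |
| Any, with one band | Points | Constants |
| Any, with $L$ bands | Points | At most $L\max(M-1,1)$ directions, polynomial in $d^2$ on each band |
| Any | Equal discs | Infinitely many directions |

*Table 1. The null set under Euclidean distance.*

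Two remarks guide its use. First, the bands are found by sorting $MK$ intervals, so they can be checked for each candidate allocation before any outcomes are collected. An additional observation area whose distances from a treated source span a gap joins the bands on either side. It requires no additional treatment.

Second, the type of distance matters. Under city-block distance, with sources at $(0,0)$ and $(1,0)$ and participants in $\{s_1>1\}$, the two distances always differ by one. The cosines of §1.1 are again undetectable, even when there is a single band.

## 6. Conclusions

Contrast-completeness can often be established from the geometry of a trial. It holds for contiguous polygonal trials without drift, and for any point-source trial with a single distance band. In those designs the level leverage accounts for everything that is unidentified about the kernel. Spacing and equal circular treatment areas can introduce aliases that a single anchor does not remove.

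The results rely on the linear exposure mapping and on elliptical distance. We have not bounded the constant in Theorem 7, which may be large for many sources or narrow observation areas, and that theorem does not cover spatially correlated errors. Theorems 4 and 6 give identification without rates. Unknown drift with area sources, and general curved treatment areas, are not settled here.

## Supplementary Material

### S1. Proof of Theorem 1

We use two standard facts about linear ordinary differential equations. A distributional solution is analytic wherever the coefficients and right-hand side are analytic and the leading coefficient is non-zero. A holomorphic solution continues along any path along which those data continue and the leading coefficient stays non-zero.

**Step 0: reduction and coordinates.** Fix an index, say 1. An area-preserving affine change of variables gives $Q_1=|s|^2$ and preserves the hypotheses. Write $P_1(\xi)=|\xi|^{2a}P(\xi)$, where $|\xi|^2$ does not divide $P$. Since

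$$
\nabla^2(f\circ Q_1)=(\mathcal Lf)\circ Q_1,\qquad\mathcal Lf=4(xf')',
$$

we may replace $(P_1,f_1)$ by $(P,\mathcal L^af_1)$. The operator $\mathcal L$ maps the space of functions $p+\tilde p\log x$ onto itself, and its kernel lies in that space. After making this replacement for every index, each in its own coordinates, it therefore suffices to prove that all the $f_j$ are polynomials. No replacement occurs when $P_j$ is constant.

Put $u=s_1+\mathrm is_2$, $v=s_1-\mathrm is_2$ and $x=uv=Q_1$. The polynomial $P_1$ is real and not divisible by $|\xi|^2$, so neither $\partial_u$ nor $\partial_v$ divides $P_1(\partial)$. Up to a non-zero factor,

$$
P_1(\partial)=\prod_{i=1}^m(\partial_u+\lambda_i\partial_v),\qquad\lambda_i\ne0.
$$

By the chain rule,

$$
P_1(\partial)(f_1\circ Q_1)=\sum_{i=0}^mb_i\,f_1^{(i)}(x),\qquad b_m\propto\prod_{i=1}^m(v+\lambda_ix/v), \tag{S1}
$$

where the $b_i$ are polynomials in $(u,v)$. For $j\ne1$, substituting $u=x/v$ in the real quadratic $Q_j$ gives

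$$
Q_j=\frac{\alpha_j}{v^2}x^2+\Bigl(\kappa_j+\frac{\gamma_j}{v}\Bigr)x+\bar\alpha_jv^2+\bar\gamma_jv+e_j.
$$

Here $(\alpha_j,\gamma_j)\ne(0,0)$, since otherwise $Q_j=Q_1$. Two facts follow.

- **(a)** As a polynomial in $x$, $Q_j$ has positive degree, and its leading coefficient is a non-constant function of $v$.
- **(b)** For every fixed $x\in\mathbb C$, $Q_j$ is non-constant in $v$, and $b_m$ is not identically zero in $v$.

**Step 1: elimination.** Let $E=u\partial_u$ and $V=\partial_v-(u/v)\partial_u$. In the coordinates $(x,v)$, these are $x\partial_x$ and differentiation in $v$.

Define the degree of a rational function of $(x,v)$ as the $x$-degree of its numerator minus that of its denominator. Let $\mathcal O$ be the ring of rational functions of degree at most zero. Neither $E$ nor $V$ raises degree. Both therefore preserve $\mathcal O$, and $Ea/a$ and $Va/a$ lie in $\mathcal O$ for every non-zero rational function $a$.

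Call an expression *monic* if it has the form

$$
E^nf_1+\sum_{i<n}a_iE^if_1,\qquad a_i\in\mathcal O.
$$

An operator $E+aV+b$ with $a,b\in\mathcal O$ sends monic expressions to monic expressions. Moreover,

$$
\partial_u+\lambda_i\partial_v=(v/x+\lambda_i/v)E+\lambda_iV,
$$

and the coefficient of $E$ is invertible in $\mathcal O$. Hence (S1) is a non-zero rational multiple of a monic expression. Dividing by that multiple turns (1) into

$$
\text{monic expression}+\sum_{j\ne1}\sum_ia_{ji}\,f_j^{(i)}\circ Q_j=R, \tag{S2}
$$

with rational functions $a_{ji}$ and $R$.

For $j\ne1$, set

$$
X_j=E-\frac{EQ_j}{VQ_j}V.
$$

Then $X_jQ_j=0$. By (a), $VQ_j$ has the same degree as $Q_j$, so the coefficient of $V$ lies in $\mathcal O$.

Let $a$ be the coefficient of the highest derivative of $f_j$ present in (S2), and apply $X_j-(X_ja)/a$. This removes that derivative, introduces no higher derivative of $f_j$, and preserves the form (S2). Finitely many repetitions remove $f_j$, and later operations cannot reintroduce it. Do this for each $j\ne1$. If the right-hand side $R$ is then non-zero, apply $E-(ER)/R$. We obtain

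$$
E^nf_1+\sum_{i<n}a_i(x,v)E^if_1=0,\qquad a_i\in\mathcal O. \tag{S3}
$$

This holds in distributions on $U\setminus Z$, where $Z$ is the zero set of a non-zero polynomial that accounts for all the denominators used.

**Step 2: analyticity.** Near a point of $U\setminus Z$, use $x$ and the polar angle as real coordinates. Integrate (S3) against a smooth function of the angle with small support and integral one. The result is an ordinary differential equation for $f_1$ with analytic coefficients and non-zero leading coefficient. Thus $f_1$ is analytic on $Q_1(U\setminus Z)$.

Only finitely many circles $\{Q_1=c\}$ have an arc in $Z$, so $f_1$ is analytic off a finite set. The same argument applies to every $f_j$.

Let $c\in Q_1(U)$ be an exceptional value. By (b), there is a point of $U\cap\{Q_1=c\}$ at which $b_m\ne0$ and every other $f_j\circ Q_j$ is analytic. By (1), the expression (S1) is analytic near that point. Dividing by $b_m$ and integrating in the angle as before shows that $f_1$ is analytic at $c$. Hence every $f_j$ is analytic on all of $Q_j(U)$.

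**Step 3: an equation in one variable.** Identity (S3) now extends to a complex neighbourhood of any point of $U\setminus Z$. There $x$ and $v$ are independent coordinates, so we may hold $v$ fixed. As the point varies, $v$ ranges over an open subset of $\mathbb C$. Avoiding finitely many values, we obtain

$$
E^nf_1+\sum_{i<n}a_i(x)E^if_1=0, \tag{S4}
$$

with each $a_i$ rational and bounded at infinity. By analyticity, (S4) holds throughout $Q_1(U)$, away from the finite set $\Sigma_1\subset\mathbb C$ of its singular points.

Thus $f_1$ continues along every path avoiding $\Sigma_1$. In the same way, fix a finite set $\Sigma_j$ for each $f_j$.

**Step 4: $f_1$ is entire.** By (a) and (b), we can choose $s_0\in U$, with coordinates $(x_0,v_0)$, such that each $Q_j(\cdot,v_0)$ is non-constant and

$$
b_m(c,v_0)\ne0,\qquad Q_j(c,v_0)\notin\Sigma_j\qquad(c\in\Sigma_1,\ j\ne1).
$$

Indeed, only finitely many values of $v_0$ are excluded. The set

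$$
\Sigma'=\{x:\ b_m(x,v_0)=0,\text{ or }Q_j(x,v_0)\in\Sigma_j\text{ for some }j\ne1\}
$$

is then finite and disjoint from $\Sigma_1$.

Extend (1) to a complex neighbourhood of $s_0$ and restrict it to the line $v=v_0$. It becomes a linear differential equation for $f_1$, with polynomial coefficients and leading coefficient $b_m(x,v_0)$. Its right-hand side continues along every path avoiding $\Sigma'$, and so does $f_1$. All paths may be started near $x_0$, at a point outside $\Sigma_1\cup\Sigma'$.

Suppose the Taylor series of $f_1$ at $x_0$ had a finite radius of convergence. Some boundary point $c$ of its disc would be singular. This point lies outside at least one of $\Sigma_1$ and $\Sigma'$, and it can be reached through the disc by a path avoiding that set. Continuation along this path extends $f_1$ across $c$, a contradiction.

**Step 5: growth.** If $n=0$ in (S4), then $f_1=0$. Otherwise, the vector $F=(f_1,Ef_1,\dots,E^{n-1}f_1)$ satisfies $\|xF'(x)\|\le C\|F(x)\|$ for large $|x|$. Gronwall's inequality along rays gives $\|F(x)\|=O(|x|^C)$, uniformly in direction. By Liouville's theorem, $f_1$ is a polynomial. The index was arbitrary. ∎

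### S2. Proofs of Theorem 2, Corollary 1 and Proposition 3

After a linear change of variables and a translation of the sources, distance is Euclidean. We regard each $t_j$ as a complex number.

Suppose real polynomials $p_j$ have degree at most $n$, where $n\ge1$, and let $c_j$ be the coefficient of $x^n$ in $p_j$. If $\sum_jp_j(|s-t_j|^2)$ is constant on an open set, then its coefficient of $v^n$, namely $\sum_jc_j(u-t_j)^n$, vanishes. Hence

$$
\sum_jc_jt_j^i=0\qquad(0\le i\le n). \tag{S5}
$$

If $n\ge M-1$, the Vandermonde determinant forces $c=0$.

**Theorem 2.** Let $\psi\in\mathcal N$. Apply Theorem 1 on each cluster with the sources removed, taking $P_j=1$ and $f_j(x)=\psi(\sqrt x)$. It shows that $\psi$ is a polynomial in $d^2$ on each $I_{jk}$. These polynomials coincide when their intervals overlap, so there is one for each band. The degree bound follows from (S5), which proves (i).

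Suppose the largest degree over the bands is $n\ge1$, and let $c_l$ be the coefficient of $d^{2n}$ on $H_l$. Then $c\ne0$, and (S5) shows that $c$ solves (2). For $L=1$, this gives $Mc_1=0$, which is impossible. Hence $\psi$ is constant in that case.

The indicator of a band has constant exposure on each cluster, so it belongs to $\mathcal N$ when $\mathcal B=\mathbb R^K$. This completes (ii) and proves the "if" part of (iii). Conversely, if $c\ne0$ solves (2), the kernel equal to $c_ld^2$ on $H_l$ has constant exposure on each cluster. ∎

**Corollary 1.** Let $D_j=\sup_{s\in\mathcal D}|s-t_j|$. Since $\mathcal D$ is connected and has $t_j$ in its closure, each circle about $t_j$ of radius $r\in(0,D_j)$ meets $\mathcal D$ in a set containing an arc. Finitely many cluster edges cannot cover an arc, so the circle meets a cluster. Hence $\bigcup_kI_{jk}=(0,D_j)$ and $H=(0,D)$. ∎

**Proposition 3.** By Theorem 1, every tuple in $\mathcal R$ consists of polynomials in $d^2$. Constant tuples contribute dimension $M$. Let $r_n$ be the rank of the real matrix with rows

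$$
(1,\ \operatorname{Re}t_j,\ \operatorname{Im}t_j,\ \dots,\ \operatorname{Re}t_j^n,\ \operatorname{Im}t_j^n),\qquad j=1,\dots,M.
$$

By (S5), raising the permitted degree from $n-1$ to $n$ adds at most $M-r_n$ dimensions. Therefore

$$
\dim\mathcal R\le M+\sum_{n\ge1}(M-r_n). \tag{S6}
$$

The Vandermonde determinant gives $r_n\ge\min(M,n+1)$, which yields the upper bound. For non-collinear sources $r_1=3$, so that bound is strict.

For collinear sources, take the $t_j$ to be real. Each $|s-t_j|^2$ is then affine in the two variables $|s|^2$ and $s_1$. Summation maps the $M^2$-dimensional space of tuples of degree below $M$ into a space of dimension $M(M+1)/2$ that contains the constants. Hence

$$
\dim\mathcal R\ge M^2-\frac{M(M+1)}2+1=\binom M2+1.
$$

Every increment in (S6) is then attained, including the one at degree $M-2$.

For arbitrary sources, summation maps tuples of degree below $n$ into the real-valued polynomials of degree below $n$ in each of $u$ and $v$. That space has dimension $n^2$, so $\dim\mathcal R\ge Mn-n^2+1$. Taking $n=\lceil M/2\rceil$ gives the lower bound.

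For distinct points on the unit circle, trigonometric interpolation gives $r_n=\min(M,2n+1)$. The corresponding minors are therefore non-zero polynomials in the source coordinates, and these ranks hold for almost every configuration. Substituting them in (S6) gives $\lfloor M^2/4\rfloor+1$. ∎

### S3. Proofs of Theorem 4 and Proposition 5

**Reduction to vertices.** Triangulate the treated clusters. Let $\Pi(\partial)$ be the product of the directional derivatives along the distinct edge directions.

Applied to the indicator of a triangle, $\Pi(\partial)$ gives zero away from the vertices. Near a vertex $t$, the derivatives along the two incident edges turn the indicator into a multiple of the point mass $\delta_t$. Summing over triangles gives $\Pi(\partial)\mu=\sum_tP_t(\partial)\delta_t$, with each $P_t$ real and homogeneous. Consequently,

$$
\Pi(\partial)S[\psi]=\sum_tP_t(\partial)\,\psi\{d(\cdot,t)\}. \tag{S7}
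$$

We claim that $P_t\ne0$ at each vertex $t$ of the convex hull of the treated area. Near $t$, the density of $\mu$ is $g(\cdot-t)$, where $g$ is non-negative, non-zero, homogeneous of degree zero, and supported in a sector of angle less than $\pi$. By homogeneity, $\Pi(\partial)g=P_t(\partial)\delta_0$ on the whole plane. For $\xi$ in the interior of the dual sector, Laplace transformation gives

$$
P_t(\xi)=\Pi(\xi)\int g(y)e^{-\xi^\top y}\,dy.
$$

The integral is positive, which proves the claim. Terms with $P_t=0$ are dropped from (S7).

**Theorem 4.** A linear change of variables makes distance Euclidean. Let $\psi\in\mathcal N$. By convexity, the largest distance $D$ is attained from a vertex $t^*$ of the convex hull. As in Corollary 1, the open ranges of distances from $t^*$ to the clusters cover $(0,D)$.

The left-hand side of (S7) vanishes on each cluster. Theorem 1 and analyticity on overlapping ranges give

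$$
\psi(d)=p(d^2)+\tilde p(d^2)\log d\quad\text{for almost every }d\in(0,D).
$$

Define $F(y)$ on the whole plane by this formula, with $d=|y|$. Then $F*\mu=S[\psi]$ on the clusters.

Suppose $\tilde p$ is non-zero, of degree $n$. In the plane,

$$
(\nabla^2)^{i+1}(|y|^{2i}\log|y|)=2\pi4^i(i!)^2\delta_0.
$$

It follows that

$$
(\nabla^2)^{n+1}F=G+\sum_{i=0}^nc_i(\nabla^2)^i\delta_0,
$$

with $G$ a polynomial and $c_0\ne0$. Convolving with $\mu$ gives $G*\mu+c_0\varrho_kz_k=0$ on $C_k$. A control cluster forces the polynomial $G*\mu$ to vanish identically. A treated cluster then forces $c_0=0$, a contradiction.

Thus $F$ is a polynomial. Since $\mu$ has positive total mass, $F*\mu$ has the same degree as $F$. It is constant on a cluster, so $F$ is constant. ∎

**Proposition 5.** With $t_j$ the centres, $S[\psi](s)=\sum_j\Psi(|s-t_j|)$. The function $J_0(\kappa|y|)$ is the average of $e^{\mathrm i\kappa e^\top y}$ over unit vectors $e$. Integrating each of these plane waves over a disc shows that, for $\psi=J_0(\kappa\,\cdot)$,

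$$
\Psi(r)=2\pi\rho\,\kappa^{-1}J_1(\kappa\rho)J_0(\kappa r).
$$

The function $J_1$ has infinitely many positive zeros. The corresponding kernels are eigenfunctions of the radial Laplacian with distinct eigenvalues, so they are linearly independent on every interval. The final assertion is Theorem 2(ii) applied to the continuous kernel $\Psi$. ∎

### S4. Proof of Theorem 6

Identity (S7) also holds for point sources, with $\Pi=P_t=1$. Subtract its versions for the two triples. The difference is a polynomial on each cluster.

If $\Gamma\ne\Gamma'$, all the pairs $(t+\zeta,\Gamma)$ and $(t'+\zeta',\Gamma')$ are distinct. Apply Theorem 1 on each cluster with the centres removed. It shows that $\phi$ has the form excluded by Condition 1 on every range of distances from a vertex of the convex hull. Hence $\Gamma=\Gamma'$.

Now take point sources and suppose $\zeta\ne\zeta'$. Choose a vertex $t$ of the convex hull that maximises $t^\top(\zeta-\zeta')$. The point $t+\zeta-\zeta'$ lies outside the hull, so $t+\zeta$ differs from every centre $t'+\zeta'$.

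Combine any other terms that share a centre into a single function of their common quadratic. The term centred at $t+\zeta$ is unaffected. Theorem 1 then makes $\phi$ a polynomial in $d^2$ on every range of distances from $t$, again contradicting Condition 1. ∎

### S5. Proof of Theorem 7

As in S2, we take distance to be Euclidean. Put $e=\|\beta+S[\psi]\|_{L^2(\cup_kC_k)}$, and let $\mathcal P$ be the space of polynomials in $d^2$ of degree at most $M$. Constants below do not depend on $(\beta,\psi)$.

**A local bound.** We use the compactness argument for additive models of Breiman and Friedman (1985). Take a closed disc $B\subset C_k$, with centre $s_0$ and radius $\epsilon$, that contains no source and meets no line through two sources. Put $r_j=|s_0-t_j|$.

Under Lebesgue measure on $B$, the distance to $t_j$ has a density $h_j(r)$ equal to the length of a circular arc. The cosine rule gives

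$$
h_j(r)\ge2(r/r_j)^{1/2}\{\epsilon^2-(r-r_j)^2\}^{1/2}\qquad(|r-r_j|<\epsilon).
$$

Hence $1/h_j$ is integrable on this interval. For $i\ne j$, the map $s\mapsto(|s-t_i|,|s-t_j|)$ is injective on $B$, with Jacobian bounded away from zero. Its joint density $h_{ij}$ is therefore bounded, and

$$
\iint\frac{h_{ij}(r,r')^2}{h_i(r)h_j(r')}\,dr\,dr'<\infty.
$$

Define $T:\bigoplus_jL^2(h_j)\to L^2(B)$ by $Tf=\sum_jf_j(|s-t_j|)$. The diagonal blocks of $T^*T$ are identities, and the last display shows that the other blocks are Hilbert–Schmidt. Thus $T^*T$ is the identity plus a compact operator, and

$$
\operatorname{dist}(f,\ker T)\le C\|Tf\|.
$$

By Theorem 1 and (S5), $\ker T\subset\mathcal P^M$. Taking $f=(\psi+\beta_k,\psi,\dots,\psi)$ shows that, for each $j$, $\psi$ is within $Ce$ of $\mathcal P$ in $L^2(r_j-\epsilon/2,\,r_j+\epsilon/2)$.

**Part (i).** Every $r\in I_{jk}$ equals $r_j$ for some such disc, because finitely many lines and points cannot cover an arc. Choose a compact interval $J_l\subset H_l$ in each band. Take these large enough that their union contains $J$, and also all distances from the sources to some small disc $B_k$ in each cluster.

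Cover $J_l$ by a finite chain of overlapping intervals on which the local bound holds. Successive approximating polynomials differ by at most $Ce$ on their overlap. All norms on $\mathcal P$ are equivalent, so a single $p_l\in\mathcal P$ satisfies $\|\psi-p_l\|_{L^2(J_l)}\le Ce$.

Let $p$ equal $p_l$ on $H_l$. The distance densities on each $B_k$ are bounded, so

$$
\|\beta+S[p]\|_{L^2(\cup_kB_k)}\le Ce.
$$

The map $(\beta,p)\mapsto(\beta+S[p])|_{\cup_kB_k}$ is linear on the finite-dimensional space $\mathcal B\times\mathcal P^L$. Hence $(\beta,p)$ is within $Ce$ of an element $(\beta',p')$ of its kernel. The function $\beta'+S[p']$ is a polynomial on $C_k$ and vanishes on $B_k$, so it vanishes on $C_k$. Thus $p'\in\mathcal N$, and (i) follows.

**Parts (ii) and (iii).** If $\int_Jgp\ne0$ for some $p\in\mathcal N$, then adding $p$ to $\phi$ and adjusting $\beta$ changes $\theta$ without changing $\eta$.

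Otherwise, part (i) shows that $\beta+S[\phi]\mapsto\int_Jg\phi$ is a well-defined linear functional of norm at most $C\|g\|_{L^2(J)}$. This proves (ii). By the Riesz representation theorem, there is an $\omega$ with $\|\omega\|_{L^2}\le C\|g\|_{L^2(J)}$ and $\int\omega\eta=\theta$ for all $(\beta,\phi)$. Each summand $\omega(s_i)y_i/\nu(s_i)$ has mean $\theta$ and second moment at most $\sigma^2\|\omega\|_{L^2}^2/\nu_0$, which proves (iii). ∎
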